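# When Good News Hurts: Temporal-Difference Consistency of Bayesian Risk MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the infinite-horizon Bayesian risk MDP (BRMDP) of Wang and Zhou, in which streaming observations update a Dirichlet posterior and a risk functional is applied at every stage. We ask whether an observation moves the optimal Q-function in the direction of its temporal-difference (TD) error, as it does in Q-learning. The answer is yes for VaR and no for CVaR, at every risk level. Among law-invariant coherent risk functionals, only expectiles and the worst case give a BRMDP in which good news never lowers a Q-value. Among finite mixtures of VaRs, CVaRs and the mean, only a single VaR and the mean always follow the TD error. We also prove a dichotomy: either good news never hurts, or a stream of good news alone can take the optimal value from nearly its maximum to nearly zero. For VaR and expectiles, Q-learning with one posterior draw per update converges almost surely, so no growing sample size is needed. The proof for coherent functionals also strengthens the known characterization of expectiles by convex level sets.

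## 1 Introduction

Q-learning [1] revises a Q-value in the direction of the TD error. If a transition turns out better than the current estimate, the estimate goes up. When data are scarce, one may also want to hedge against errors in the estimated model. Bayesian risk optimization [2] does so by applying a risk functional to the posterior, and [3] extended this approach to MDPs. Wang and Zhou [4] gave an infinite-horizon formulation with Dirichlet posteriors and a Q-learning algorithm that tracks its solution as real observations arrive. In their scheme an observation affects the Q-function only through the posterior. It is therefore unclear whether the solution being tracked still follows the TD error.

Existing results describe how far the BRMDP solution is from the true value. They include posterior lower bounds for VaR [5, 7], and asymptotic normality and regret bounds for CVaR [6] and VaR [7]. The asymptotic results for the two functionals have the same form. To our knowledge, the direction in which one observation moves the solution has not been studied, and this question separates VaR from CVaR. It is related to the stay-on-a-winner rule for bandits [8]. It differs from the known fact that information can have negative *expected* value outside expected utility [9, 10], since we consider a realized observation that is favorable by the agent's own standard.

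The closest mathematical work concerns elicitable risk measures. Apart from the worst case, expectiles are the only law-invariant coherent risk measures whose level sets are closed under mixing of distributions [11–14]. For distortion risk measures the same hypothesis essentially singles out VaR and the mean [15, 16]. Expectiles have also been characterized through pairs of payoffs with the same disappointment event [17]. These results do not apply here. A BRMDP only evaluates linear functions of Dirichlet vectors, a class that contains no nondegenerate discrete law and is not closed under mixing. Moreover, our requirement compares a random variable only with a randomly rescaled copy of itself. We show that this weaker requirement is enough to force an expectile.

To summarize, we classify the risk functionals that follow the TD error within two natural families (Theorems 3.2 and 3.4). We show that every failure to respect good news can be amplified to an almost total loss of value (Theorem 3.5). We then connect the classification to Q-learning with a single posterior draw (Section 4).

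## 2 Preliminary and Problem Statement

### 2.1 Risk Functionals

Random variables are bounded, represent rewards, and are defined on an atomless probability space. We use the conditions of [4], with law invariance made explicit.

**Assumption 2.1.** The value $\rho(X)$ depends only on the law of $X$. Moreover, $\rho(X)\le\rho(Y)$ if $X\le Y$, and $\rho(cX+d)=c\rho(X)+d$ for $c\ge0$ and $d\in\mathbb R$.

It follows that $|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty$. We call $\rho$ *coherent* if also $\rho(X+Y)\ge\rho(X)+\rho(Y)$. For $\alpha\in(0,1)$, let
$$\mathrm{VaR}_\alpha(X)=\inf\{z:\mathbb P(X\le z)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_0^\alpha \mathrm{VaR}_u(X)\,du,$$
and set $\mathrm{CVaR}_0=\operatorname{ess\,inf}$ and $\mathrm{CVaR}_1=\mathbb E$. For $\tau\in(0,1)$, the *expectile* $e_\tau(X)$ [18] is the unique $z$ with
$$\tau\,\mathbb E(X-z)^+=(1-\tau)\,\mathbb E(X-z)^-.$$
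It is coherent for $\tau\le1/2$, and $e_{1/2}$ is the mean.

### 2.2 Bayesian Risk Markov Decision Process (BRMDP)

Fix finite state and action spaces, rewards $r(s,a,s')$ with $|r|\le\bar r$, and a discount factor $\gamma\in(0,1)$. Each pair $(s,a)$ has a Dirichlet posterior with nonnegative integer counts $\phi_{s,a}(s')$, not all zero. A zero count marks a transition known to be impossible. The uniform prior used in [4] has all counts equal to one. Define
$$f(p|s,a,Q)=\sum_{s'}p(s')\Big[r(s,a,s')+\gamma\max_{a'}Q(s',a')\Big],\qquad \mathcal T^\phi Q(s,a)=\rho_{p\sim\phi_{s,a}}\big(f(p|s,a,Q)\big).$$
By Assumption 2.1, $\mathcal T^\phi$ is monotone and a $\gamma$-contraction in the sup norm. Let $Q^{\phi,*}$ be its fixed point and $V^{\phi,*}(s)=\max_aQ^{\phi,*}(s,a)$.

### 2.3 Streaming Observations and TD Consistency

An observation is a triple $(s,a,s')$ with $\phi_{s,a}(s')>0$. It raises that count by one, giving a posterior $\phi^+$. Its TD error is
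$$\delta=r(s,a,s')+\gamma V^{\phi,*}(s')-Q^{\phi,*}(s,a).$$
We call the observation *good news* if $\delta\ge0$ and *bad news* if $\delta\le0$.

**Definition 2.2 (TD consistency).** The functional $\rho$ *respects good news* if, in every BRMDP, good news implies $Q^{\phi^+,*}\ge Q^{\phi,*}$ entrywise. It *respects bad news* if bad news always implies $Q^{\phi^+,*}\le Q^{\phi,*}$. It is *TD-consistent* if it respects both.

For $x\in\mathbb R^n$, let $U$ be uniform on the probability simplex in $\mathbb R^n$. We call $U\cdot x$ a *Dirichlet mean* and write $R(x)=\rho(U\cdot x)$. Every Bellman backup has this form (Appendix A). We write $R(x,y)$ when a coordinate $y$ is appended to $x$.

**Proposition 2.3 (Reduction to one state-action pair).** The functional $\rho$ respects good news if and only if, for all $n$, $x\in\mathbb R^n$ and $i$,
$$R(x)=0,\ \ x_i\ge0\quad\Longrightarrow\quad R(x,x_i)\ge0.\tag{1}$$
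The same holds for bad news with both inequalities reversed. If (1) holds, an optimal action remains optimal after it produces good news. If (1) fails, a violation occurs at the first observation in some BRMDP with the uniform prior.

All proofs are in Appendix B.

## 3 Risk Functionals That Follow the TD Error

### 3.1 Classification

After centering, an observation with zero TD error replaces a Dirichlet mean $X$ by $BX$, where $B$ is an independent Beta variable. This changes neither the sign of $X$ nor the ratio $\mathbb EX^+/\mathbb EX^-$, which gives the positive result.

**Proposition 3.1.** $\mathrm{VaR}_\alpha$ and $e_\tau$ are TD-consistent for all $\alpha,\tau\in(0,1)$, and so is $\operatorname{ess\,inf}$.

However, $BX/\mathbb EB$ is a mean-preserving spread of $X$, and most coherent functionals penalize it strictly.

**Theorem 3.2 (Coherent functionals).** For a coherent $\rho$, the following are equivalent.

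1. $\rho$ respects good news.
2. $\rho$ is TD-consistent.
3. Either $\rho=\operatorname{ess\,inf}$, or there is $\tau\in(0,1/2]$ such that $\rho=e_\tau$ on all Dirichlet means.

Moreover, $\mathrm{CVaR}_\alpha$ fails to respect good news for every $\alpha\in(0,1)$.

Functionals that agree on Dirichlet means define the same BRMDPs, and the worst case ignores the data. Thus expectiles give the only coherent BRMDPs that learn from observations and respect good news. The proof also yields a statement that does not involve MDPs.

**Corollary 3.3 (Random rescaling characterizes expectiles).** Fix one random variable $B\in(0,1]$ whose support contains $0$. Let $\rho$ be coherent, and suppose that $\rho(X)=0$ implies $\rho(BX)\ge0$ for all bounded $X$ independent of $B$. Then $\rho=\operatorname{ess\,inf}$ or $\rho=e_\tau$ for some $\tau\le1/2$.

This contains the coherent case of [11–14]. Indeed, if $\rho(X)=0$ and $B_k$ is a finite-valued approximation of $B$, then the law of $B_kX$ is a finite mixture of laws with $\rho=0$. Closure of level sets under mixing gives $\rho(B_kX)=0$, and a uniform limit gives $\rho(BX)=0$.

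VaR is not coherent, so we also consider a family that contains both functionals of [4].

**Theorem 3.4 (Mixtures of VaR and CVaR).** Let $\rho=\int\mathrm{VaR}_u\,\mu(du)$, where the probability measure $\mu$ on $(0,1)$ has a constant density (possibly zero) near $0$ and a bounded density near $1$. Then $\rho$ is TD-consistent if and only if it is the mean or a single $\mathrm{VaR}_\alpha$.

The hypothesis covers every finite mixture of VaRs, CVaRs and the mean. Compared with [15, 16], it restricts $\mu$ at the endpoints but makes no assumption about general mixtures of distributions.

### 3.2 How Much Good News Can Hurt

The loss from one observation may be small. The next theorem shows that the nested formulation can amplify any such loss.

**Theorem 3.5 (Dichotomy).** For any $\rho$ satisfying Assumption 2.1, exactly one of the following holds.

1. $\rho$ respects good news.
2. For every $\varepsilon>0$ there are a BRMDP with rewards in $\{0,1\}$, a state $s_0$ and a finite stream of observations along which $(1-\gamma)V^{\phi,*}(s_0)$ falls from at least $1-\varepsilon$ to at most $\varepsilon$. Every observation in the stream has reward $1$ and is good news when it arrives.

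The construction is a gambler's ruin problem in which the value increases with the gambler's fortune and every observed gamble is a win. Under VaR or an expectile, the same stream never lowers any Q-value. By Theorem 3.2, the second alternative holds for CVaR at every level in $(0,1)$.

## 4 Convergence Analysis with a Single Posterior Draw

The algorithm in [4] controls Monte Carlo bias by raising the sample size of a pair whenever that pair goes unobserved. With one update per stage, a pair that is no longer visited costs at least order $T^2$ draws over $T$ stages. For VaR and expectiles, one draw per update suffices. Let
$$\psi(z)=\alpha-\mathbf 1\{z<0\}\ \text{ for }\mathrm{VaR}_\alpha,\qquad \psi(z)=\tau z^+-(1-\tau)z^-\ \text{ for }e_\tau.$$
Start from $Q_1=0$. Let $\phi^k$ be the posterior at iteration $k$. For each pair, take a fresh draw $p\sim\phi^k_{s,a}$ and set
$$Q_{k+1}(s,a)=Q_k(s,a)+\lambda_k\,\psi\big(f(p|s,a,Q_k)-Q_k(s,a)\big).\tag{2}$$
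Updates with a transformed TD error come from risk-sensitive and quantile TD learning [19–21], where the risk is that of the transitions themselves. Here the sampling law changes with the data and may degenerate.

As in [4], let $Q^{\omega,*}$ be the *data-conditional optimal Q-function* of the observation stream $\omega$. It solves the BRMDP in which each finitely observed pair keeps its final posterior, and each infinitely observed pair has a point mass at its true transition law.

**Theorem 4.1.** Let $\rho$ be $\mathrm{VaR}_\alpha$ or $e_\tau$. Suppose that the deterministic learning rates satisfy $0<\lambda_k\le1$, $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. Then $Q_k\to Q^{\omega,*}$ almost surely. The behavior policy may depend on the past iterates.

Conversely, the mean increment in (2) can identify the Bellman equation only for a TD-consistent functional.

**Proposition 4.2.** Suppose that a locally bounded Borel function $\psi$ satisfies $\mathbb E\psi(X)=0\iff\rho(X)=0$ for all Dirichlet means $X$. Then $\rho$ is TD-consistent. In particular, no such $\psi$ exists for $\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$.

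## 5 Numerical Example

Take three states, one action and the uniform prior. Entering state $1$, $2$ or $3$ pays $-9$, $0$ or $16$. Let $X_k$ be the Dirichlet mean of the vector consisting of $-9$, $16$ and $k$ zeros. Then $\mathbb EX_k=7/(k+2)$, and $\mathbb P(X_k>z)=\frac{16}{25}(1-z/16)^{k+1}$ for $0\le z\le16$. Removing the upper quarter of this law gives
$$\mathrm{CVaR}_{3/4}(X_k)=\frac43\left[\frac7{k+2}-4+\frac{4(k+1)}{k+2}\Big(\frac{25}{64}\Big)^{1/(k+1)}\right].$$
This equals $0$ for $k=1$ and $25^{1/3}-3\approx-0.076$ for $k=2$.

Now observe the transitions $1\to2$, $3\to2$ and $2\to2$, in that order. Under CVaR we have $V=0$ initially, and $V\le0$ throughout because $\mathcal T^\phi0\le0$. The first TD error is zero. Each of the other two equals $-(1-\gamma)V(2)\ge0$ when it arrives, since states $2$ and $3$ have equal values before the second observation. All three observations are therefore good news. The common value of the states changes as follows.

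| Risk functional | Before | After |
|---|---|---|
| $\mathrm{VaR}_{9/25}$ | $0$ | $0$ |
| $e_{81/337}$ | $0$ | $0$ |
| $\mathrm{CVaR}_{3/4}$ | $0$ | $(25^{1/3}-3)/(1-\gamma)$ |

## 6 Conclusion and Limitation

VaR and CVaR respond differently to streaming observations. The VaR solution always follows the TD error, while the CVaR solution can collapse under good news alone. Expectiles combine coherence, TD consistency and a single-draw algorithm, and no other law-invariant functional gives a different BRMDP with all three properties.

We do not classify all functionals satisfying Assumption 2.1. The collapse in Theorem 3.5 uses a long horizon and known successor sets. Under the uniform prior we show that violations occur, but we do not claim a total collapse. Proposition 4.2 concerns only updates of the form (2), and does not exclude CVaR algorithms that keep auxiliary variables.

## Appendix A: Dirichlet Means

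We use three standard facts about the Dirichlet distribution.

1. If $p$ is Dirichlet with integer counts $\phi$, then $p\cdot v$ has the law of $U\cdot x$, where $x$ lists each $v(s')$ exactly $\phi(s')$ times.
2. If $x$ is nonconstant, then $U\cdot x$ has a density that is positive on $(\min x,\max x)$.
3. If $U$ is uniform on the simplex in $\mathbb R^n$ and $B\sim\mathrm{Beta}(n,1)$ is independent of $U$, then $(BU,1-B)$ is uniform on the simplex in $\mathbb R^{n+1}$.

With $X=U\cdot x$, the third fact gives
$$R(x,y)=\rho\big(BX+(1-B)y\big).\tag{3}$$
The function $R$ is symmetric, monotone and $1$-Lipschitz in the sup norm, and it commutes with translations and positive scalings. By the intermediate value theorem, every $x$ admits a $y\in[\min x,\max x]$ with
$$R(x,y)=y.\tag{4}$$

## Appendix B: Technical Proofs

### Proof of Proposition 2.3

Assume (1), and let $Q=Q^{\phi,*}$. Let $x$ list the TD errors of the successors of $(s,a)$ with their multiplicities, so that $R(x)=0$. Good news appends a copy of some $x_i\ge0$. Hence
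$$\mathcal T^{\phi^+}Q(s,a)-Q(s,a)=R(x,x_i)\ge0,$$
while all other entries are unchanged. Iterating the monotone contraction $\mathcal T^{\phi^+}$ gives $\Delta:=Q^{\phi^+,*}-Q\ge0$.

At every other pair the two operators coincide, so there $\Delta\le\gamma\|\Delta\|_\infty$. Thus $\Delta$ is largest at $(s,a)$, and $a$ remains optimal if it was optimal.

Suppose instead that (1) fails at $x\in\mathbb R^n$ and $i$. Take states $1,\dots,n$, one action, the uniform prior and $r(s,a,s')=x_{s'}$. Then $Q^{\phi,*}=0$, and the transition $1\to i$ is good news. However, $\mathcal T^{\phi^+}0\le0$, strictly at state $1$. Hence $Q^{\phi^+,*}\le\mathcal T^{\phi^+}0$ is negative there. Bad news is symmetric. ∎

### Proof of Proposition 3.1

For $\operatorname{ess\,inf}$ we have $R(x,x_i)=\min x=R(x)$. For the other functionals, monotonicity reduces the claim to showing that $R(x)=0$ implies $R(x,0)=0$. This is trivial for constant $x$.

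For nonconstant $x$, the condition $R(x)=0$ means $\mathbb P(X<0)=\alpha$ for VaR, and $\tau\mathbb EX^+=(1-\tau)\mathbb EX^-$ for the expectile. Both equations are preserved when $X$ is replaced by $BX$. Now apply (3). ∎

### Proof of Theorem 3.2

We use Kusuoka's representation [22, 23], in the form stated in [14, Section 2.1]. For every law-invariant coherent $\rho$ there is a set $\mathcal M$ of probability measures on $[0,1]$ such that
$$\rho(Y)=\inf_{\mu\in\mathcal M}\int\mathrm{CVaR}_u(Y)\,\mu(du)\quad\text{for all bounded }Y.\tag{5}$$
The integrand is continuous on $[0,1]$. We may therefore replace $\mathcal M$ by its weak closure, which is compact, so that the infimum is attained.

The first lemma shows that a minimizing measure has at most two atoms. Such measures also appear in the analysis of [12].

**Lemma B.1.** Let $X$ have an atomless law and put $\beta=\mathbb P(X<0)$. Let $B\in(0,1]$ be independent of $X$, with mean $m$ and with $0$ in its support.

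(a) For $u\in[0,1]$ we have $\mathrm{CVaR}_u(BX)\le m\,\mathrm{CVaR}_u(X)$, strictly unless $u\in\{\beta,1\}$. Hence $\rho(BX)\le m\rho(X)$ for coherent $\rho$.

(b) Let $\rho\ne\operatorname{ess\,inf}$ be coherent, and suppose that $\rho(X)=0\le\rho(BX)$. Then $0<\beta<1$ and $K(X):=\mathbb EX^+/\mathbb EX^-\ge1$. Moreover,
$$\mathbb EY+(K(X)-1)\,\mathbb E[Y;A]\ge0\quad\text{whenever }\rho(Y)=0\text{ and }\mathbb P(A)=\beta.\tag{6}$$

*Proof.* (a) For $0<u<1$, recall that
$$u\,\mathrm{CVaR}_u(Y)=\min\{\mathbb E[Y;A]:\mathbb P(A)=u\}.$$
For $Y=X$, the minimum is attained by $A_u=\{X\le\mathrm{VaR}_u(X)\}$. Since $\mathbb E[BX;A_u]=m\,\mathbb E[X;A_u]$, the inequality follows. It extends to $u=0,1$ by continuity.

Equality at $u\in(0,1)$ would make $A_u$ a minimizer for $BX$. This requires
$$\operatorname*{ess\,sup}_{A_u}BX\le\operatorname*{ess\,inf}_{A_u^c}BX,$$
since otherwise exchanging two small sets of equal probability lowers the expectation. If $u<\beta$, the left side is $0$ because $B$ can be arbitrarily small, while the right side is negative. If $u>\beta$, the left side is positive and the right side is $0$. In both cases the requirement fails.

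Finally, if $u=0<\beta$, then $\operatorname{ess\,inf}BX=(\operatorname{ess\,sup}B)\operatorname{ess\,inf}X<m\operatorname{ess\,inf}X$. The claim about $\rho$ follows from (5).

(b) Let $\mu$ attain (5) at $X$. Then
$$0\le\rho(BX)\le\int\mathrm{CVaR}_u(BX)\,\mu(du)\le m\rho(X)=0.$$
By (a), $\mu=\theta\delta_\beta+(1-\theta)\delta_1$ for some $\theta\in[0,1]$. We have $\beta<1$ because $\mathbb EX\ge\rho(X)=0$.

If $\beta=0$, then $\operatorname{ess\,inf}X\ge0$ and $\mathbb EX>0$, which forces $\mu=\delta_0$. By (5), $\rho=\operatorname{ess\,inf}$, contrary to the hypothesis. Thus $0<\beta<1$, and $\rho(X)=0$ reads
$$(1-\theta)\,\mathbb EX=(\theta/\beta)\,\mathbb EX^-.$$
This gives $\theta<1$ and $K(X)-1=\theta/((1-\theta)\beta)\ge0$. By (5), $\rho(Y)\le(1-\theta)\mathbb EY+(\theta/\beta)\mathbb E[Y;A]$, which proves (6). ∎

**Lemma B.2.** Let $(X_t)_{0\le t\le1}$ be a Lipschitz path in $L^\infty$ along which the hypotheses of Lemma B.1(b) hold. Then $K_t=K(X_t)$ is constant.

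*Proof.* Let $\varepsilon=\|X_s-X_t\|_\infty$, and let $D$ be the symmetric difference of $\{X_s<0\}$ and $\{X_t<0\}$. On $D$, both $|X_s|$ and $|X_t|$ are at most $\varepsilon$. Therefore
$$\mathbb E[X_s;X_t<0]=-\mathbb EX_s^-+\mathbb E[|X_s|;D]\le-\mathbb EX_s^-+\varepsilon\,\mathbb P(D).$$
Apply (6) with $X=X_t$, $Y=X_s$ and $A=\{X_t<0\}$. Since $\mathbb EX_s=(K_s-1)\mathbb EX_s^-$, we obtain
$$(K_t-K_s)\,\mathbb EX_s^-\le(K_t-1)\,\varepsilon\,\mathbb P(D).$$
The same inequality holds with $s$ and $t$ exchanged.

Fix $t$ and let $s\to t$. Then $K_s\to K_t$, $\mathbb EX_s^-\to\mathbb EX_t^->0$, and $\mathbb P(D)\le\mathbb P(|X_t|\le\varepsilon)\to0$. Hence $K_s-K_t=o(|s-t|)$, so $K$ has derivative zero everywhere. ∎

We now prove the theorem. Proposition 3.1 gives 3 ⇒ 2, and 2 ⇒ 1 is immediate. Assume 1 and $\rho\ne\operatorname{ess\,inf}$.

*Step 1: every centered nonconstant Dirichlet mean satisfies the hypotheses of Lemma B.1(b).* Let $x\in\mathbb R^n$ be nonconstant. Choose $y$ as in (4) and put $X=U\cdot x-y$. By (3), $\rho(BX)=R(x-y,0)=0$. By (1),
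$$\rho(B'BX)=R(x-y,0,0)\ge0,$$
where $B'\sim\mathrm{Beta}(n+1,1)$ is independent of $(B,X)$.

Lemma B.1(b) thus applies to $BX$, which has the same $\beta$ and the same $K$ as $X$. Taking $Y=X-\rho(X)$ and $A=\{X<0\}$ in (6) gives $-\rho(X)\,(1+(K-1)\beta)\ge0$, so $\rho(X)\le0$. Lemma B.1(a) gives $\rho(X)\ge0$. Hence $y=R(x)$ and $\rho(X)=\rho(BX)=0$.

*Step 2: the ratio $K$ does not depend on $x$.* For fixed $n$, the nonconstant nondecreasing vectors form a convex set, and $x\mapsto U\cdot x-R(x)$ is Lipschitz into $L^\infty$. By Lemma B.2 and symmetry, $K(U\cdot x-R(x))$ depends only on $n$. Appending $R(x)$ to $x$ replaces $X$ by $BX$ and preserves $K$, so $K$ does not depend on $n$ either. Thus $R(x)=e_\tau(U\cdot x)$ with $\tau=1/(1+K)\le1/2$, which is statement 3.

*CVaR.* Take any nonconstant $x$, choose $y$ as in (4), and let $Z$ be the Dirichlet mean of $(x-y,0)$. Then $\mathrm{CVaR}_\alpha(Z)=0$, which forces $\mathbb P(Z<0)<\alpha$. The strict inequality in Lemma B.1(a) gives $R(x-y,0,0)<0$, so (1) fails. ∎

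### Proof of Corollary 3.3

Assume $\rho\ne\operatorname{ess\,inf}$, and let $W$ be uniform on $(0,1)$. The variables $q(W)$ with $q$ bounded and strictly increasing form a convex set and have atomless laws. After centering by $\rho$, they satisfy the hypotheses of Lemma B.1(b). By Lemma B.2, $\rho$ agrees on this set with a single $e_\tau$, where $\tau\le1/2$.

Every bounded law is that of $q(W)$ for a nondecreasing $q$. Approximating $q(W)$ uniformly by $q(W)+\varepsilon W$ completes the proof. ∎

### Proof of Theorem 3.4

Sufficiency follows from Proposition 3.1. For necessity, let $\mu$ have density $c$ on $(0,\varepsilon)$. Define the signed measure $\nu(du)=\mu(du)-c\,du$ and the function
$$M(\sigma)=\int(1-u)^\sigma\,\nu(du).$$
Then $\nu$ vanishes on $(0,\varepsilon)$, $M$ is analytic for $\sigma>-1$, and $M(0)=1-c$. The bounded density near $1$ and Markov's inequality give a constant $C$ with $\rho(Z)\le C\,\mathbb EZ$ for all $Z\ge0$.

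*Step 1: an approximate equation.* For an integer $b\ge1$, let $x$ consist of a one and $b$ zeros, and choose $y=y_b$ as in (4). Then $0\le y\le2C/(b+2)$. Put $w=w_b=1-y$.

Fix $k\ge1$, and let $Z$ be the Dirichlet mean of $x$ with $k$ copies of $y$ appended. TD consistency gives $\rho(Z)=y$ by induction on $k$. Splitting off the first coordinate of $U$ shows that
$$(1-Z)^{b+k}=WY,\qquad Y=(1-yT)^{b+k},$$
where $W$ is uniform on $(0,1)$ and $T\sim\mathrm{Beta}(k,b)$ is independent of $W$. For large $b$ we have $y<1$, and Euler's integral gives $\mathbb E[1/Y]=w^{-k}$.

Let $b\to\infty$. Since $y=O(1/b)$, the variable $1/Y$ stays bounded. The event $Y<1-\varepsilon/2$ requires $T$ to exceed a positive constant, so it has probability $O(e^{-\kappa b})$ for some $\kappa>0$. Uniformly in $0<v\le1-\varepsilon/2$, it follows that
$$\mathbb P(WY\le v)=\mathbb E\min(1,v/Y)=v\,w^{-k}\big(1+O(e^{-\kappa b})\big).$$
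Hence, uniformly in $u\in[\varepsilon,1)$,
$$1-\mathrm{VaR}_u(Z)=\big((1-u)w^k\big)^{1/(b+k)}+O(e^{-\kappa b}).$$
Substituting into $1-\rho(Z)=c(1-\mathbb EZ)+\int(1-\mathrm{VaR}_u(Z))\,\nu(du)$ gives
$$w=c\,\frac{b+kw}{b+k+1}+w^{k/(b+k)}M\Big(\frac1{b+k}\Big)+O(e^{-\kappa b}).\tag{7}$$

*Step 2: removing the error.* Define
$$\Phi_k(t,w)=w-c\,\frac{1+ktw}{1+(k+1)t}-w^{kt/(1+kt)}M\Big(\frac t{1+kt}\Big).$$
This function is analytic near every point with $t\ge0$ and $w>0$, and $\Phi_k(0,w)=w-1$. The implicit function theorem gives a positive analytic function $w(t)$ on some interval $(-t_0,t_0)$, with $w(0)=1$ and $\Phi_1(t,w(t))=0$.

Equation (7) says that $\Phi_k(1/b,w_b)$ is exponentially small in $b$. The case $k=1$ shows that $w_b-w(1/b)$ is exponentially small. Therefore so is $\Phi_k(1/b,w(1/b))$, for each fixed $k$. The analytic function $\Phi_k(t,w(t))$ then has zero Taylor series at $0$, and it vanishes on $[0,t_0)$.

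*Step 3: identifying $\mu$.* Fix any real $b>1/t_0$, and put $a=w(1/b)^b$ and $d=b(a^{-1/b}-1)$. With $\sigma=1/(b+k)$, the equation $\Phi_k(1/b,w(1/b))=0$ becomes
$$M(\sigma)=a^\sigma\Big(1-c\,\frac{1+d\sigma}{1+\sigma}\Big).\tag{8}$$
These values of $\sigma$ accumulate at $0$, so (8) holds for all $\sigma>-1$.

If $M\equiv0$, all moments of $\nu$ vanish. Then $\nu=0$ and $\rho$ is the mean.

Otherwise, (8) gives $a=\lim_{\sigma\to\infty}|M(\sigma)|^{1/\sigma}\le1-\varepsilon$ and $1-cd=\lim_{\sigma\to\infty}a^{-\sigma}M(\sigma)$. Neither limit depends on $b$. For fixed $a<1$, the quantity $b(a^{-1/b}-1)$ is strictly decreasing in $b$, so $c=0$. Now $M(\sigma)=a^\sigma$, which means that $\mu=\delta_{1-a}$. ∎

### Proof of Theorem 3.5

The two alternatives are exclusive. Suppose that the first fails. By Proposition 2.3, $R(x)=0>R(x,x_i)$ for some $x$ with $x_i\ge0$. Add a small positive constant to $x$, approximate by rationals and rescale. We may then assume that $x$ is an integer vector and that, with $x'=(x,x_i)$,
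$$x_i>0,\qquad R(x)>0,\qquad R(x')\le-2.$$
Let $D=\|x\|_\infty$. By continuity of $R$, there is $\theta>0$ such that
$$R\big((1-e^{-\theta x_j})_j\big)\ge0\qquad\text{and}\qquad e^{\theta x_j}-1\le\theta(x_j+1)\ \text{ for all }j.\tag{9}$$

*The model.* The states are $0,\dots,L$, with $L$ even. States $0$ and $L$ are absorbing. Every transition pays $1$, except those from state $0$, which pay $0$. At an interior state $s$ there are two actions:

- *Discard* moves to $s-1$.
- *Gamble* has one count at $s+x_j$ for each $j$, with successors clipped to $[0,L]$.

Write $v=(1-\gamma)V^{\phi,*}\in[0,1]$, and extend it by $0$ below state $0$ and by $1$ above state $L$. At an interior state,
$$v(s)=1-\gamma+\gamma\max\big\{v(s-1),\ R\big((v(s+x_j))_j\big)\big\}.\tag{10}$$

*The stream.* At each interior state $s$, observe one gamble that leads to $s'=\min(s+x_i,L)$. This replaces $x$ by $x'$ in (10) at that state. At all times $v(s)\ge1-\gamma+\gamma v(s-1)\ge v(s-1)$, so $V=V^{\phi,*}$ is nondecreasing. The TD error is therefore at least
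$$1+\gamma V(s')-V(s)\ge1-(1-\gamma)V(s)\ge0.$$

*Before the stream.* Let $h(s)=1-e^{-\theta s}$. Then $h\le v$ outside the interior, and (9) gives $R((h(s+x_j))_j)\ge h(s)$. Suppose that $h-v$ has a positive maximum $\eta$, attained at an interior state $s$. By (10) and $h\le1$,
$$v(s)\ge1-\gamma+\gamma(h(s)-\eta)\ge h(s)-\gamma\eta,$$
which is a contradiction. Hence $v(L/2)\ge1-e^{-\theta L/2}$.

*After the stream.* On $[-D,L+D]$, let $g(s)=e^{\theta(s-L)}+(1-\gamma)(s+D)$. Then $g\ge v$ outside the interior. At an interior state, put $c_s=\theta e^{\theta(s-L)}+1-\gamma$. By (9), $g(s+x'_j)\le g(s)+c_s(x'_j+1)$, and so
$$R\big((g(s+x'_j))_j\big)\le g(s)+c_s\big(R(x')+1\big)\le g(s)-(1-\gamma).$$
Also $0\le g(s-1)\le g(s)-(1-\gamma)$. Suppose that $v-g$ has a positive maximum $\eta$, attained at an interior state $s$. Then (10), with $x'$ in place of $x$, gives
$$v(s)\le1-\gamma+\gamma\big(g(s)-(1-\gamma)+\eta\big)\le g(s)+\gamma\eta,$$
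which is again a contradiction. Hence $v(L/2)\le e^{-\theta L/2}+(1-\gamma)(L+D)$.

Take $s_0=L/2$, choose $L$ large, and then choose $\gamma$ close to $1$. ∎

### Proof of Theorem 4.1

*Boundedness.* Each update moves $Q_k(s,a)$ toward $f(p|s,a,Q_k)$ and overshoots it by at most $1$. By induction, $\|Q_k\|_\infty\le(\bar r+1)/(1-\gamma)$.

Let $\xi_k(s,a)$ be the $\psi$-term in (2) minus its conditional mean given the past and $\phi^k$. These are bounded martingale differences, so $\sum_k\lambda_k\xi_k(s,a)$ converges almost surely. By the strong law for the successive transitions from $(s,a)$, each $\phi^k_{s,a}$ is almost surely either eventually constant or weakly convergent to the point mass at the true transition law.

Fix a sample path with these properties. Write $Q^*=Q^{\omega,*}$ and $\Delta_k=Q_k-Q^*$.

*Drift.* For every pair and every $\eta>0$,
$$\limsup_{k\to\infty}\int\psi\big(f(p|s,a,Q^*)-Q^*(s,a)-\eta\big)\,\phi^k_{s,a}(dp)<0.\tag{11}$$
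Indeed, let $X=f(p|s,a,Q^*)-Q^*(s,a)$. If the posterior concentrates, then $X\to0$ in probability and the integral tends to $\psi(-\eta)<0$. If the posterior is eventually constant, then $X$ is a Dirichlet mean with $\rho(X)=0$. In that case (11) follows from $\mathbb P(X<\eta)>\alpha$ for VaR, and from strict monotonicity of $\psi$ for the expectile. In the same way, the integral with $+\eta$ in place of $-\eta$ has a positive lower limit.

*Convergence.* Suppose that $D=\limsup_k\|\Delta_k\|_\infty>0$. Choose $\eta>0$ with $d:=\gamma(D+\eta)+\eta<D$. For large $k$ we have $\|\Delta_k\|_\infty\le D+\eta$. If also $\Delta_k(s,a)\ge d$, then
$$f(p|s,a,Q_k)-Q_k(s,a)\le f(p|s,a,Q^*)-Q^*(s,a)-\eta.$$
By (11) and monotonicity of $\psi$, there is $c>0$ such that, at all these iterations from some point on,
$$\Delta_{k+1}(s,a)\le\Delta_k(s,a)-c\lambda_k+\lambda_k\xi_k(s,a).$$
Since $\sum\lambda_k=\infty$ and the noise series converges, $\Delta_k(s,a)<d$ infinitely often. During an excursion above $d$, the excess is at most the entering step plus a partial sum of the tail of the noise series. Both tend to zero, so $\limsup_k\Delta_k(s,a)\le d$. Symmetrically, $\liminf_k\Delta_k(s,a)\ge-d$. There are finitely many pairs, so $D\le d$, a contradiction. ∎

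### Proof of Proposition 4.2

Let $R(x)=0$ and $X=U\cdot x$. For every $t\in(0,1]$, the Dirichlet mean $tX$ has $\rho(tX)=0$, so $\mathbb E\psi(tX)=0$. Averaging over $t$ with the $\mathrm{Beta}(n,1)$ law gives $\mathbb E\psi(BX)=0$. Since $BX$ is the Dirichlet mean of $(x,0)$, we obtain $R(x,0)=0$. Monotonicity now gives (1) and its counterpart for bad news. The statement about CVaR follows from Theorem 3.2. ∎
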